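# Online Meta-Learning in Bandit Convex Optimization: The Optimal Dimension-Free Regret Is $T^{5/6}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online-within-online meta-learning for adversarial bandit convex optimization. A player faces $S$ episodes of $T$ rounds on the $d$-dimensional unit ball and competes with the best point of each episode. When $d\ge\sqrt T$, every algorithm that treats the episodes separately has linear regret. We give a polynomial-time meta-learner whose regret per episode is $O((1+H)^{2/3}T^{5/6})$ once $S\ge d^4$. Here $H=\operatorname{tr}\Sigma^{1/2}$, and $\Sigma$ is the empirical covariance of the true optima. The algorithm needs no gap assumption and no knowledge of $H$.

We also prove a matching lower bound. Together, the bounds determine the high-dimensional minimax regret for every spectrum of $\Sigma$, up to logarithmic factors and a term that vanishes with $S$. In particular, suppose the optima take only three values. A player who knows these values has regret $\tilde O(\sqrt T)$. A meta-learner with polynomially many episodes has regret $\tilde\Omega(T^{5/6})$, and it needs $\exp(\Omega(\sqrt T))$ episodes to reach $O(\sqrt T)$.

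## 1 Introduction

Meta-learning uses experience from earlier tasks to do better on later ones. In its online-within-online form [9, 13], each task is an episode of online learning, and the player is compared with the best fixed decision of that episode. Tasks count as similar when their best decisions are similar. The losses themselves may be unrelated.

Osadchiy, Levy and Meir [18] brought this model to adversarial multi-armed bandits (MAB). They measured similarity by the Tsallis entropy of the best arms, and compared their algorithm with a player who knows the distribution of those arms in advance. Under a gap assumption, and with enough long episodes, their bound approaches their known-prior bound. They named bandit convex optimization (BCO) as a direction for further research.

In BCO the player chooses a point and sees one value of an unknown convex loss. This models the tuning of many continuous parameters from outcomes alone, for example once for each new user of a system. Transfer matters especially here, because a single episode shorter than $d^2$ rounds permits no nontrivial guarantee [20]. For the same reason, the optimum of such an episode cannot be identified, so the method of [18] does not apply.

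This raises two questions. Can similarity of the optima alone remove the dependence on the dimension? If so, can a meta-learner do as well as a player who knows the prior? We show that the first answer is yes. The second is no, unless the number of episodes is exponentially large. We also determine the rate that can be achieved.

As an example, let the optima lie in an unknown affine subspace of dimension $r\le\sqrt T$, with $d$ large. Without meta-learning, the regret per episode is $\Omega(T)$. If the subspace is known, it is $\tilde O(r^{3/2}\sqrt T)$. With a sufficiently large polynomial number of episodes, we prove that the minimax regret per episode is
$$\tilde\Theta\big(r^{1/3}T^{5/6}\big).$$
For $r\ge\log(ST)$ our bounds match up to a universal constant.

## 2 Related work

Khodak et al. [13] and Denevi et al. [9] meta-learn initializations and preconditioners under full information. Like them, we let an outer algorithm minimize a regret bound of the inner one. Our use of cumulative gradients is close to the primal-dual method of [9]. The variational formula behind $\operatorname{tr}\Sigma^{1/2}$ comes from multi-task feature learning [2].

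The closest results under adversarial bandit feedback are [5, 18] and their joint successor [14]. They treat MAB and linear losses. The MAB bounds in [14] depend on estimated optima unless a gap is assumed. Their linear bounds depend on estimated optima and keep a factor of $d$ in the leading term. Azizi et al. [3] study small sets of optimal arms, and Li et al. [17] study adversarial linear contextual bandits. We know of no earlier dimension-free guarantee, or matching lower bound, for meta-learning general convex bandits.

For stochastic linear bandits with a shared low-rank representation, the known-subspace rate is attainable with polynomially many tasks under suitable conditions [10, 21]. Duong et al. [11] reduce that problem to online PCA, which is also the form of our preconditioner update. In these works the whole loss depends only on the shared subspace. We restrict only its minimizer.

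For a single BCO episode, Flaxman, Kalai and McMahan (FKM) [12] introduced the gradient estimator that we use. Bakhtiari et al. [4] obtain regret $\tilde O(d^{3/2}\sqrt T)$. The classical lower bound is $\Omega(\min\{T,d\sqrt T\})$ [20], and Rajaraman and Han [19] improve it for long horizons.

We borrow three further tools. We handle constraints with the reduction of Cutkosky and Orabona [8], and tune the learning rate by a bandit-over-bandit scheme as in [7]. Our lower bound rebuilds a convex function from its tangent planes on the region that the player can find, as the wall function of Bubeck et al. [6] does.

## 3 Problem formulation

### 3.1 Online-within-online adversarial BCO

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. An oblivious adversary chooses convex, 1-Lipschitz losses $f_{s,t}:\mathbb B\to[-1,1]$ for $s\le S$ and $t\le T$. We call such a choice a *game*. In round $t$ of episode $s$, the player picks $y_{s,t}\in\mathbb B$ and observes only
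$$Z_{s,t}=f_{s,t}(y_{s,t})+\xi_{s,t},$$
where the $\xi_{s,t}$ are independent standard Gaussians. Our upper bound holds for any independent centered noise of variance at most 1, including no noise. Remark G.1 gives the lower bound without noise.

**Definition 3.1.** Let $u_s$ be any minimizer of $\sum_t f_{s,t}$ over $\mathbb B$. The total regret is
$$\mathrm{Reg}^{\rm tot}=\sum_{s,t}\big(f_{s,t}(y_{s,t})-f_{s,t}(u_s)\big).$$

**Definition 3.2.** Let $\bar u=\frac1S\sum_su_s$ and $\Sigma=\frac1S\sum_s(u_s-\bar u)(u_s-\bar u)^\top$, with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$. The *spectral entropy* is $H=\operatorname{tr}\Sigma^{1/2}=\sum_i\sigma_i$. We also write
$$H_r=\sum_{i\le r}\sigma_i,\qquad \sigma_{>r}=\Big(\sum_{i>r}\sigma_i^2\Big)^{1/2}.$$

This extends the similarity measure of [18]. If the $u_s$ are standard basis vectors with empirical distribution $\psi$, then $\Sigma=\operatorname{diag}(\psi)-\psi\psi^\top$. Eigenvalue interlacing gives $\sum_i\sqrt{\psi_i}-1\le H\le\sum_i\sqrt{\psi_i}$, and the left side is the Tsallis entropy with $q=1/2$, up to scaling.

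If the optima lie in an $r$-dimensional affine subspace, then $H\le\sqrt{r\operatorname{tr}\Sigma}\le\sqrt r$.

Throughout, $\bar d=\max\{d,\sqrt T\}$ and $L=\log(200ST)$. The letters $c,C$ denote positive universal constants, and tildes hide logarithmic factors.

### 3.2 Adversarial BCO with known prior

As in [18], the benchmark is a player who is told the distribution of the optima. If it is supported on an $r$-dimensional affine subspace, this player can run [4] on that subspace and get regret $\tilde O(r^{3/2}\sqrt T)$ per episode. If it is supported on $k$ points, a $k$-armed bandit algorithm gets $\tilde O(\sqrt{kT})$ [15].

## 4 Proposed algorithm

The algorithm, meta-FKM, keeps several copies of the hyper-parameters of an inner algorithm $\mathcal A_{\rm in}$. Each copy has a fixed exploration radius $\delta$, an initialization $\phi\in\mathbb B$, and a preconditioner in
$$\mathcal W=\{W\succeq0:\operatorname{tr}W\le1\}.$$

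Set
$$\epsilon_0=\Big(\frac{\bar d^4}{ST}\Big)^{1/6},\qquad J=\lfloor\log_2(1/\epsilon_0)\rfloor,\qquad\epsilon=2^{-J},\qquad p=\epsilon/J.$$
If $\epsilon_0>1/2$, our bound is trivial and the player may always play the origin. Otherwise it runs Algorithm 1. All projections are Euclidean (Frobenius for matrices).

**Algorithm 1: meta-FKM.**

1. For $j=1,\dots,J$, set $\delta_j=2^{-j}$, $\Lambda_j=20T\bar d^2/\delta_j^2$, $\phi^j=0$ and $W^j=0$. Let $\pi$ be uniform on $\{1,\dots,J\}$.
2. Declare each episode a *training episode* with probability $\epsilon$. In a training episode draw $j$ uniformly. Otherwise draw $j\sim\pi$.
3. Play the episode with $\mathcal A_{\rm in}(\phi^j,W^j,\delta_j)$, which returns $\hat G,\hat M,\bar Z$.
4. After a training episode only, update
$$\phi^j\leftarrow\operatorname{proj}_{\mathbb B}\Big(\phi^j-\frac{\hat G}{\sqrt{pS\Lambda_j}}\Big),\qquad W^j\leftarrow\operatorname{proj}_{\mathcal W}\Big(W^j+\frac{\hat M}{\Lambda_j\sqrt{2pS}}\Big),$$
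$$\pi\leftarrow\operatorname{proj}_{\rm simplex}\Big(\pi-\frac{\bar Z\,e_j}{\sqrt{2pSJ}}\Big).$$

### 4.1 Inner algorithm

The inner algorithm takes gradient steps only along the large eigenvalues of $W$. It spends about half of its rounds collecting information for the outer algorithm.

**Algorithm 2: $\mathcal A_{\rm in}(\phi,W,\delta)$, for $0<\delta\le1/2$.**

1. Let $E_0$ be the span of the eigenvectors of $W$ with eigenvalue at least $1/(\delta\sqrt T)$, and let $\Pi$ project onto $E_0$. Set $E_1=\mathbb R^d$, $\eta=\delta^2/\sqrt T$, $P=\eta W\Pi$ and $w_1=0$.
2. For $t=1,\dots,T$:
   - Let $x_t$ be the projection of $\phi+w_t$ onto $(1-2\delta)\mathbb B$. Let $n_t$ be the unit vector along $\phi+w_t-x_t$, or $0$ if this vector vanishes.
   - Toss a fair coin $\chi_t\in\{0,1\}$. Draw $\zeta_t$ uniformly from the unit sphere of $E_{\chi_t}$, and $b_t$ uniformly from the unit ball of $E_{1-\chi_t}$. A draw from the zero space is $0$.
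   - Play $y_t=x_t+\delta(\zeta_t+b_t)$ and observe $Z_t$.
   - Set $\hat g_t=\frac{\dim E_{\chi_t}}{\delta}Z_t\zeta_t+n_t$ and $w_{t+1}=w_t-2(1-\chi_t)P\hat g_t$.
3. Return
$$\hat G=2\sum_t\chi_t\hat g_t,\qquad \hat M=4\sum_{t\ne t'}\chi_t\chi_{t'}\hat g_t\hat g_{t'}^\top,\qquad \bar Z=\frac1T\sum_tZ_t.$$

The matrix computations cost $O(d^2)$ per round and $O(1)$ eigendecompositions per episode.

For the analysis, extend $f_t$ to a convex 1-Lipschitz function on $\mathbb R^d$ by $x\mapsto\min_{y\in\mathbb B}\{f_t(y)+\|x-y\|\}$. Let $\bar f_t(x)=\mathbb Ef_t(x+\delta b+\delta b')$, where $b,b'$ are independent and uniform in the unit balls of $E_0,E_1$. Define
$$g_t=\nabla\bar f_t(x_t)+n_t,\qquad G=2\sum_t\chi_tg_t.$$
Then $\|g_t\|\le2$ and $\|G\|\le4T$.

**Lemma 4.1.** For every $u\in\mathbb B$,
$$\mathbb E\sum_t\big(f_t(y_t)-f_t(u)\big)\le\mathbb E\Big[\langle G,\phi-u\rangle-\frac\eta4G^\top WG\Big]+26\delta T.$$

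*Proof sketch.* Unconstrained gradient descent gains a quadratic form in the cumulative gradient. The estimation variance is dimension-free because $\dim E_0\le\delta\sqrt T$. See Appendix A. ∎

### 4.2 Estimating the cumulative gradient

For given $G$, this bound is linear in $(\phi,W)$, with coefficients that do not involve $u$. The outer algorithm therefore never has to identify an optimum. It only needs estimates of $G$ and $GG^\top$.

**Lemma 4.2.** Let $\Lambda=20T\bar d^2/\delta^2$. Then $\mathbb E\hat G=\mathbb EG$, and $\mathbb E\hat M=\mathbb EGG^\top-N$ for some $0\preceq N\preceq16TI$. Moreover, $\mathbb E\|\hat G\|^2\le\Lambda$ and $\mathbb E\|\hat M\|_F^2\le2\Lambda^2$.

*Proof sketch.* Rounds with $\chi_t=1$ do not move the iterate, so their estimates are independent given the trajectory. See Appendix B. ∎

### 4.3 Meta-learning the initialization point and the preconditioner

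Let $\ell_{s,j}\in[-1,1]$ be the expected average loss that copy $j$ would incur in episode $s$, given the earlier episodes.

**Lemma 4.3.** For every $j$ and every $r\in\{0,\dots,d\}$,
$$\mathbb E\sum_s\Big(T\ell_{s,j}-\sum_tf_{s,t}(u_s)\Big)\le ST\Big(28\delta_j+\frac{H_r^2}{\delta_j^2\sqrt T}+4\sigma_{>r}+9\epsilon\Big).$$

*Proof sketch.* Compare $\phi^j$ with $\bar u$, and $W^j$ with the normalized top part of $\Sigma^{1/2}$. See Appendix C. ∎

### 4.4 Meta-learning the learning rate

The best radius, and hence the best learning rate $\eta$, depends on the unknown spectrum. The weights $\pi$ select it.

**Lemma 4.4.** For every $j$,
$$\mathbb E\sum_{s,t}f_{s,t}(y_{s,t})\le T\,\mathbb E\sum_s\ell_{s,j}+3\epsilon ST.$$

*Proof sketch.* Training episodes give unbiased estimates of the losses of all copies. See Appendix D. ∎

### 4.5 Total regret upper bound

**Theorem 4.5 (Regret upper bound).** In every game, and for every $r\in\{0,\dots,d\}$, meta-FKM satisfies
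$$\frac1S\,\mathbb E\,\mathrm{Reg}^{\rm tot}\le80\,T^{5/6}\Big(H_r^{2/3}+\frac{\bar d^{2/3}}{S^{1/6}}\Big)+4T\sigma_{>r}.$$
In particular, when $S\ge\bar d^4$, the regret per episode is at most $80(1+H^{2/3})T^{5/6}$.

*Proof.* Let $\delta_*=H_r^{2/3}T^{-1/6}$. The claimed bound equals $T(80\delta_*+80\epsilon_0+4\sigma_{>r})$. The regret per episode is at most $2T$, so we may assume $\delta_*,\epsilon_0\le1/2$.

Take the smallest $\delta_j\ge\delta_*$, which satisfies $\delta_j\le2\delta_*+\epsilon$. By Lemmas 4.3 and 4.4, the expected regret per round is at most
$$28\delta_j+\delta_*^3/\delta_j^2+12\epsilon+4\sigma_{>r}\le57\delta_*+40\epsilon+4\sigma_{>r}.$$
Finally, $\epsilon<2\epsilon_0$. ∎

The proof never uses the optimality of $u_s$. The theorem therefore holds against any fixed comparator sequence in $\mathbb B$, with $\Sigma$ computed from that sequence.

## 5 Regret lower bound

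Theorem 4.5 gives $T^{5/6}$ even for optima on a line, where a known prior gives $\tilde O(\sqrt T)$. We now show that this difference is unavoidable. We start from tasks that share no low-dimensional structure. We then move their minimizers into a common subspace, without changing any value that the player is likely to see.

Fix an integer $r\ge1$ and a radius $R\in(0,1]$. Set
$$\kappa=1+\frac Lr,\qquad m=(R^2rT)^{1/3},\qquad\rho=\frac1{96\sqrt\kappa},\qquad D=\Big\lceil\frac{16(m+r+L)}{\rho^2}\Big\rceil,$$
$$\gamma=\frac R{12}\sqrt{\frac rD},\qquad\beta=\frac\gamma{4\rho},\qquad a=\frac{2\gamma}{\rho^2}.$$
The construction lives in dimension $D$, and $\gamma$ is the order of its regret per round.

### 5.1 Hiding an optimum

For $\theta,x\in\mathbb R^D$, let $\omega(x)=\sqrt{a^2+\|x\|^2}$ and
$$F_\theta(x)=\omega(x)-a-\frac{a\langle\theta,x\rangle}{\omega(x)}+\rho\|x\|.$$
For an $r$-dimensional subspace $V\subset\mathbb R^D$ with projector $\Pi_V$, define the cone
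$$\mathcal Y(\theta,V)=\Big\{x:\ |\langle\theta,x\rangle|\le\tfrac\rho2\|x\|,\ \ R\|\Pi_Vx\|\le\beta\|x\|\Big\}.$$
Call $(\theta,V)$ *active* if $R\|\Pi_V\theta\|\ge\gamma$.

**Lemma 5.1.** Let $\|\theta\|\le1/3$. Then $F_\theta\ge0$ on $\mathcal Y(\theta,V)$. There is a convex 2-Lipschitz function $F_{\theta,V}$ that equals $F_\theta$ at every $x\in\mathcal Y(\theta,V)$ with $\|x\|\le1$, and that has a unique minimizer $u$.

- If $(\theta,V)$ is active, then $u=R\,\Pi_V\theta/\|\Pi_V\theta\|$ and $F_{\theta,V}(u)=-\gamma/2$.
- Otherwise $u=0$.

*Proof sketch.* Keep only the tangent planes of $F_\theta$ at points of the cone. In the active case, all of them are at most $-\gamma/2$ at $u$. See Appendix E. ∎

### 5.2 Confining the player's queries

Assume $d\ge D$, and write $y=(x,x')\in\mathbb R^D\times\mathbb R^{d-D}$. Draw $\theta_1,\dots,\theta_S$ independently from $\mathcal N(0,I/(36D))$, and independently draw a uniformly random $V$.

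In the *reference game*, every loss of episode $s$ is $(F_{\theta_s}(x)+\|x'\|)/3$. This game is only an analytical device, and it does not involve $V$.

**Lemma 5.2.** For any player in the reference game, with probability at least $31/32$, we have $\|\theta_s\|\le1/3$ and $x_{s,t}\in\mathcal Y(\theta_s,V)$ for all $s,t$.

*Proof sketch.* The queries are independent of $V$. The observations are linear in $\theta_s$, and too weak to move its posterior mean far. See Appendix F. ∎

### 5.3 Total regret lower bound

**Theorem 5.3 (Regret lower bound).** Let $d\ge D$, where $D=\Theta(\kappa(m+r+L))$ is defined above. If $r>1$, also let $S\ge32r^2$. For every player there is a game with
$$\frac1S\,\mathbb E\,\mathrm{Reg}^{\rm tot}\ge c\min\Big\{\frac{(R^2r)^{1/3}T^{5/6}}{\sqrt\kappa},\ \frac{RT}\kappa\Big\}.$$
In this game the loss is fixed within each episode and has a unique minimizer. The minimizers lie in one $r$-dimensional linear subspace, have norm $0$ or $R$, and satisfy $\sigma_1^2\le2R^2/r$.

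*Proof sketch.* Replace $F_{\theta_s}$ by $F_{\theta_s,V}$. With high probability the player's observations are unchanged. See Appendix G. ∎

For $r=R=1$, the optima belong to a set $\{0,v,-v\}$. A player who knows $v$ faces a stochastic three-armed bandit and has regret $O(\sqrt T)$ per episode [15]. Every meta-learner has worst-case regret at least $c\min\{T^{5/6}/\sqrt L,\,T/L\}$. In dimension $d\ge CT$, reaching $O(\sqrt T)$ therefore requires $S\ge\exp(\Omega(\sqrt T))$.

For a class of games, let $\mathfrak R$ denote the minimax value of $\mathbb E\,\mathrm{Reg}^{\rm tot}/S$.

**Corollary 5.4 (Minimax rates).** Assume $d\ge C_0L(L+\sqrt T)$ for a large universal constant $C_0$, and $S\ge d^4$.

**(a)** Let $1\le r\le\sqrt T$ and $L\le T^{1/3}$. For games whose optima lie in an $r$-dimensional affine subspace, and also for the larger class with $H\le\sqrt r$,
$$\frac{c\,r^{1/3}T^{5/6}}{\sqrt{1+L/r}}\le\mathfrak R\le160\,r^{1/3}T^{5/6}.$$

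**(b)** Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ with $\sum_i\lambda_i^2\le1$, and set
$$\Phi=\max_i\min\big\{(i\lambda_i)^{2/3}T^{5/6},\ \sqrt i\,\lambda_iT\big\}.$$
For games with $\sigma_i\le\lambda_i$ for all $i$,
$$c\,\Phi/L\le\mathfrak R\le84L\,\Phi+80\,T^{5/6}d^{2/3}S^{-1/6}.$$

**(c)** For $q\in(0,1)$ and games with $\operatorname{tr}\Sigma^q\le1$,
$$\mathfrak R=\tilde\Theta\Big(T^{\frac12+\max\{\frac13,\ \frac q{1+q}\}}\Big).$$

Meta-FKM attains all of these upper bounds without knowing the class.

The proof is in Appendix H. Part (c) shows that the Tsallis parameter $q=1/2$ is a threshold. The rate improves as $q$ decreases to $1/2$, and does not improve below it. Table 1 compares part (a) with the baselines.

**Table 1.** Worst-case regret per episode for optima in an $r$-dimensional subspace, under the conditions of Corollary 5.4(a).

| Player | Regret per episode |
|---|---|
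| Any algorithm restarted in each episode [20] | $\Omega(T)$ |
| Known prior, using [4] | $\tilde O(r^{3/2}\sqrt T)$ |
| Meta-FKM | $O(r^{1/3}T^{5/6})$ |
| Any meta-learner | $\Omega\big(r^{1/3}T^{5/6}/\sqrt{1+L/r}\big)$ |

## 6 Summary

Similarity of the optima is enough to make bandit convex optimization dimension-free after polynomially many episodes, even when no optimum can be identified. The optimal regret per episode is $H^{2/3}T^{5/6}$ in the regime of Corollary 5.4(a), up to a logarithmic factor. In the worst case, exact low rank helps no more than the entropy bound it implies, and the known-prior rate requires exponentially many episodes.

We have not determined the optimal number of episodes. Our algorithm uses $d^4$, while the bound of [20], applied to one loss repeated for $ST$ rounds, shows that $\Omega(d^2/T)$ are needed for sublinear regret. We also leave open the rates for smooth losses, for other domains, and in dimensions below $D$.

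## A Regret of the inner algorithm (proof of Lemma 4.1)

The function $\bar f_t$ is convex, differentiable and 1-Lipschitz, and $f_t\le\bar f_t\le f_t+2\delta$.

We use the identity of [12]. For a Lipschitz function $h$ on a $k$-dimensional Euclidean space,
$$\nabla\,\mathbb E\,h(x+\delta b)=\frac k\delta\,\mathbb E[h(x+\delta\zeta)\zeta],$$
where $b$ and $\zeta$ are uniform on the unit ball and the unit sphere. Applying it in $E_0$ and in $E_1$ gives, conditionally on the past,
$$\mathbb E[\Pi\hat g_t\mid\chi_t=0]=\Pi g_t,\qquad\mathbb E[\hat g_t\mid\chi_t=1]=g_t.\tag{1}$$

**Linearization.** Let $u'=(1-2\delta)u$. Since $x_t$ is a projection, $\langle n_t,x_t-u'\rangle\ge0$. Hence $\langle n_t,\phi+w_t-u'\rangle\ge\|\phi+w_t-x_t\|$, and
$$\bar f_t(x_t)-\bar f_t(u')\le\langle\nabla\bar f_t(x_t),\phi+w_t-u'\rangle+\|\phi+w_t-x_t\|\le\langle g_t,\phi+w_t-u'\rangle.$$
Also $f_t(y_t)\le\bar f_t(x_t)+2\delta$, $\bar f_t(u')\le f_t(u)+4\delta$ and $\langle g_t,u-u'\rangle\le4\delta$. The coin $\chi_t$ is independent of $g_t$, so $\mathbb EG=\mathbb E\sum_tg_t$. Therefore
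$$\mathbb E\sum_t\big(f_t(y_t)-f_t(u)\big)\le\mathbb E\langle G,\phi-u\rangle+\mathbb E\sum_t\langle g_t,w_t\rangle+10\delta T.\tag{2}$$

**Variance.** Write $\|z\|_P^2=z^\top Pz$, $k=\dim E_0$ and $h_t=2(1-\chi_t)\hat g_t$. We have $k\le\delta\sqrt T$ and $\operatorname{tr}P\le\eta\le\delta/2$. Given the past and the draws of round $t$, the second moment of $Z_t$ is at most 2. Thus
$$\mathbb E\big[\|\hat g_t\|_P^2\mid\chi_t=0\big]\le2\cdot\frac{2k\operatorname{tr}P}{\delta^2}+2\eta\le5\delta,$$
and so $\mathbb E\|h_t\|_P^2\le10\delta$.

**The quadratic gain.** Since $w_t=-P\sum_{i<t}h_i\in E_0$, equation (1) gives
$$\mathbb E\sum_t\langle g_t,w_t\rangle=\mathbb E\sum_t\langle h_t,w_t\rangle=\frac12\sum_t\mathbb E\|h_t\|_P^2-\frac12\mathbb E\Big\|\sum_th_t\Big\|_P^2.$$
The vectors $P^{1/2}(2\chi_tg_t-h_t)$ are martingale differences. At most one of $\chi_tg_t$ and $h_t$ is nonzero, so their second moments are at most $8\eta+10\delta\le14\delta$. It follows that
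$$\mathbb E\|G\|_P^2\le2\,\mathbb E\Big\|\sum_th_t\Big\|_P^2+28\delta T,$$
and hence $\mathbb E\sum_t\langle g_t,w_t\rangle\le12\delta T-\frac14\mathbb E\|G\|_P^2$.

Finally, $\eta W-P\preceq(\delta/T)I$ and $\|G\|\le4T$, so $\|G\|_P^2\ge\eta G^\top WG-16\delta T$. Substituting into (2) proves the lemma. ∎

## B Cumulative gradient estimates (proof of Lemma 4.2)

Condition on all coins, and on the draws and noise in the rounds with $\chi_t=0$. This fixes every $x_t$ and $g_t$. All sums below run over rounds with $\chi_t=1$.

For these rounds, the errors $\Delta_t=\hat g_t-g_t$ are conditionally independent. They are centered by (1), and
$$\mathbb E\|\Delta_t\|^2\le(\sqrt2d/\delta+1)^2\le\nu:=4d^2/\delta^2.$$
The conditional means of $\hat G$ and $\hat M$ are therefore $G$ and $GG^\top-4\sum_tg_tg_t^\top$. The subtracted matrix lies between $0$ and $16TI$. Also,
$$\mathbb E\|\hat G\|^2\le16T^2+4T\nu\le\Lambda,$$
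where we used $T\delta^2\le\bar d^2/4$.

Let $G_t=\sum_{t'\ne t}g_{t'}$, which has norm at most $2T$. Then
$$\frac{\hat M}4=\sum_{t\ne t'}g_tg_{t'}^\top+\sum_t\big(\Delta_tG_t^\top+G_t\Delta_t^\top\big)+\sum_{t<t'}\big(\Delta_t\Delta_{t'}^\top+\Delta_{t'}\Delta_t^\top\big).$$
The first sum and the individual terms of the other two sums are mutually orthogonal in mean square. Thus
$$\mathbb E\|\hat M\|_F^2\le16\big(16T^4+16T^3\nu+2T^2\nu^2\big)\le2(16T^2+4T\nu)^2\le2\Lambda^2.$$
Averaging over the conditioning finishes the proof. ∎

## C Regret of one copy (proof of Lemma 4.3)

We use the standard bound for projected gradient descent [22]. Suppose the loss vectors satisfy $\mathbb E\|\hat l_s\|^2\le B$, and the step size is $1/\sqrt{BS}$. For every fixed feasible $z^*$ within distance 1 of the starting point, the iterates $z_s$ satisfy
$$\mathbb E\sum_s\langle\hat l_s,z_s-z^*\rangle\le\sqrt{BS}.\tag{3}$$

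Fix $j$ and drop it from the notation. Let $\phi_s,W_s$ be the hyper-parameters of this copy before episode $s$. Let $G_s$ be the vector $G$ in a hypothetical run of the copy on that episode.

Let $\Pi^*$ project onto the top $r$ eigenvectors of $\Sigma$. Put $W^*=\Pi^*\Sigma^{1/2}/H_r$, or $W^*=0$ if $H_r=0$. Then $W^*\in\mathcal W$ and $\|W^*\|_F\le1$.

Let $I_s$ indicate that episode $s$ trains this copy. This has probability $p$, independently of the past. The updates of $\phi$ and $W$ are gradient descent on $I_s\hat G/p$ and $-I_s\hat M/p$. By Lemma 4.2, (3) applies with $B=\Lambda/p$ and $B=2\Lambda^2/p$, and gives
$$\mathbb E\sum_s\langle G_s,\phi_s-\bar u\rangle\le\sqrt{S\Lambda/p},\qquad\mathbb E\sum_sG_s^\top(W^*-W_s)G_s\le\Lambda\sqrt{2S/p}+16ST.$$
The term $16ST$ accounts for the bias $N$, since $\langle N,W^*-W_s\rangle\le16T$.

By Lemma 4.1 and $4\eta\le2\delta$, the left side of Lemma 4.3 is at most
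$$\mathbb E\sum_s\Big[\langle G_s,\bar u-u_s\rangle-\frac\eta4G_s^\top W^*G_s\Big]+28\delta ST+\sqrt{\frac Sp}\Big(\sqrt\Lambda+\frac{\sqrt2}4\eta\Lambda\Big).\tag{4}$$

**The first term.** Put $v_s=\bar u-u_s$. The vector $\Pi^*v_s$ lies in the range of $W^*$. Completing the square, the bracket is at most
$$\frac1\eta\,v_s^\top(W^*)^+v_s+4T\|(I-\Pi^*)v_s\|,$$
where $(W^*)^+$ is the pseudo-inverse. Since $\operatorname{tr}((W^*)^+\Sigma)=H_r^2$, summing over $s$ and applying Cauchy–Schwarz gives at most $SH_r^2/\eta+4ST\sigma_{>r}$.

**The last term.** We have $\epsilon\le\delta\le1/2$. Also $2J\le1/\epsilon$, so $p\ge\epsilon^2$. The last term of (4) is thus at most
$$\frac{\sqrt S}\epsilon\Big(\frac{\sqrt{20T}\,\bar d}\delta+5\sqrt{2T}\,\bar d^2\Big)\le\frac{9\bar d^2\sqrt{ST}}{\epsilon^2}=\frac{9ST\epsilon_0^3}{\epsilon^2}\le9\epsilon ST.$$
Substituting $\eta=\delta^2/\sqrt T$ completes the proof. ∎

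## D Regret of learning-rate meta-learning (proof of Lemma 4.4)

Given the past, the player's expected average loss in episode $s$ is at most $\langle\pi_s,\ell_s\rangle+2\epsilon$.

The weights $\pi$ follow gradient descent on a vector that equals $\bar Ze_j/p$ when copy $j$ is trained, and $0$ in non-training episodes. This vector has conditional mean $\ell_s$ and second moment at most $2J/p$. By (3),
$$\mathbb E\sum_s\big(\langle\pi_s,\ell_s\rangle-\ell_{s,j}\big)\le\sqrt{2JS/p}\le\sqrt S\,\epsilon^{-2}\le\epsilon S.$$
The last step uses $\epsilon^3\ge\bar d^2/\sqrt{ST}\ge1/\sqrt S$. Adding $2\epsilon S$ and multiplying by $T$ proves the lemma. ∎

## E Hiding an optimum (proof of Lemma 5.1)

At a point $x$, write $z=x/\omega(x)$, $\alpha=a/\omega(x)$ and $Q=I-zz^\top$. Then $\|z\|^2+\alpha^2=1$, $\alpha^2I\preceq Q\preceq I$ and $Qx=\alpha^2x$. Abbreviate $\mathcal Y=\mathcal Y(\theta,V)$.

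**Convexity.** The second derivative of $F_\theta(x)-\rho\|x\|$ in direction $h$ is
$$\frac1{\omega(x)}\Big[\big(1+\alpha\langle\theta,z\rangle\big)h^\top Qh+2\alpha\langle z,h\rangle\,\theta^\top Qh\Big].$$
We have $\alpha|\langle z,h\rangle|\le\sqrt{h^\top Qh}$ and $|\theta^\top Qh|\le\|\theta\|\sqrt{h^\top Qh}$. The bracket is therefore at least $(1-3\|\theta\|)h^\top Qh\ge0$, and $F_\theta$ is convex.

For $x\ne0$,
$$\nabla F_\theta(x)=z-\alpha Q\theta+\rho x/\|x\|,$$
so $F_\theta$ is 2-Lipschitz. On $\mathcal Y$,
$$F_\theta(x)\ge\rho\|x\|-|\langle\theta,x\rangle|\ge\rho\|x\|/2.\tag{5}$$

**Tangent planes.** Let $A_x(v)=F_\theta(x)+\langle\nabla F_\theta(x),v-x\rangle$, and define
$$F^-=\sup_{x\in\mathcal Y\setminus\{0\}}A_x.$$
The index set is nonempty because $D\ge r+2$. The function $F^-$ is convex, 2-Lipschitz and at most $F_\theta$. It equals $F_\theta$ on $\mathcal Y\setminus\{0\}$, and also at $0$ by continuity.

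**Inactive case.** Set $F_{\theta,V}(x)=\max\{F^-(x),\rho\|x\|/2\}$. By (5), it equals $F_\theta$ on $\mathcal Y$. It vanishes at $0$ and is positive elsewhere.

**Active case.** Let $u=R\,\Pi_V\theta/\|\Pi_V\theta\|$, so that $\langle\theta,u\rangle\ge\gamma$. Substituting the gradient gives
$$A_x(u)=-a(1-\alpha)-a\|z\|^2\langle\theta,z\rangle+\big(1+\alpha\langle\theta,z\rangle\big)\langle z,u\rangle+\rho\frac{\langle x,u\rangle}{\|x\|}-\alpha\langle\theta,u\rangle.$$
For $x\in\mathcal Y\setminus\{0\}$, we have $|\langle\theta,z\rangle|\le1/4$ and $|\langle x,u\rangle|\le\beta\|x\|$. Moreover, $\|z\|^2\le2(1-\alpha)$, $\gamma\le a/4$ and $\rho\beta=\gamma/4$. Hence
$$\begin{aligned}A_x(u)&\le-\tfrac a2(1-\alpha)+2\beta\|z\|+\rho\beta-\gamma+\gamma(1-\alpha)\\&\le-\tfrac a8\|z\|^2+2\beta\|z\|-\tfrac34\gamma\\&\le\frac{8\beta^2}a-\frac34\gamma=-\frac\gamma2.\end{aligned}$$
Thus $F^-(u)\le-\gamma/2$. Set
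$$F_{\theta,V}(x)=\max\Big\{F^-(x),\ \frac\gamma4\|x-u\|-\frac\gamma2\Big\}.$$
Its unique minimizer is $u$, with value $-\gamma/2$. When $\|x\|\le1$, the second entry is nonpositive. By (5), the function therefore equals $F_\theta$ at all such points of $\mathcal Y$. ∎

## F Confining the queries (proof of Lemma 5.2)

For $X\sim\mathcal N(0,I_k)$, each of the events
$$\|X\|>\sqrt k+\sqrt{2L}\qquad\text{and}\qquad\|X\|^2<k-2\sqrt{kL}$$
has probability at most $e^{-L}$ [16]. Put $\tau=1/(6\sqrt D)$ and note that $D\ge64L$. For each $s$, we then have $\|\theta_s\|\le2\tau\sqrt D=1/3$, except with probability $e^{-L}$.

**Correlation with $V$.** The queries in the reference game are independent of $V$. For a fixed $x\ne0$, the ratio $\|\Pi_Vx\|/\|x\|$ is distributed as $\|(X_1,\dots,X_r)\|/\|X\|$, with $X\sim\mathcal N(0,I_D)$. Except with probability $2e^{-L}$, it is at most
$$\frac{\sqrt{3(r+L)}}{\sqrt{3D/4}}=2\sqrt{\frac{\kappa r}D}=\frac\beta R.$$

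**Correlation with $\theta_s$.** Condition on the earlier episodes and on the player's random seed, and drop the index $s$. After subtracting known terms, the observation in round $t$ is $\langle\theta,h_t\rangle+\xi_t$. Here $h_t=-ax_t/(3\omega(x_t))$ is determined by the past, and $\|h_t\|\le a$.

The posterior of $\theta$ after $t$ rounds is therefore $\mathcal N(\mu_t,\Gamma_t)$, where $\mu_0=0$, $\Gamma_0=\tau^2I$ and
$$k_t=\frac{\Gamma_{t-1}h_t}{\sqrt{1+h_t^\top\Gamma_{t-1}h_t}},\qquad\mu_t=\mu_{t-1}+k_t\nu_t,\qquad\Gamma_t=\Gamma_{t-1}-k_tk_t^\top.$$
The normalized innovation $\nu_t$ is standard Gaussian given the past observations. The matrix $K_t=\sum_{i\le t}k_ik_i^\top=\tau^2I-\Gamma_t$ satisfies $K_t\preceq\tau^2I$ and $\operatorname{tr}K_t\le T\tau^4a^2$.

The self-normalized inequality [1, Theorem 1] applies to any sum $\mu_t=\sum_{i\le t}k_i\nu_i$ with predictable $k_i$ and conditionally 1-sub-Gaussian $\nu_i$. It states that, with probability at least $1-e^{-L}$, for all $t$,
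$$\mu_t^\top(\tau^2I+K_t)^{-1}\mu_t\le2L+\log\det(I+K_t/\tau^2).$$
The log-determinant is at most $\operatorname{tr}K_t/\tau^2$. On this event, therefore,
$$\|\mu_t\|^2\le2\tau^2(2L+T\tau^2a^2).$$

Given the past, $\langle\theta-\mu_{t-1},x_t\rangle$ is a centered Gaussian with variance at most $\tau^2\|x_t\|^2$. Its absolute value is at most $\tau\sqrt{2L}\,\|x_t\|$, except with probability $2e^{-L}$. On both events, for $x_t\ne0$,
$$\frac{|\langle\theta,x_t\rangle|}{\|x_t\|}\le(2+\sqrt2)\tau\sqrt L+\sqrt{2T}\,\tau^2a\le\sqrt{\frac LD}+\frac{a\sqrt T}D=\sqrt{\frac LD}+\frac1{6\rho^2}\Big(\frac mD\Big)^{3/2}\le\frac\rho2.$$
The last step uses $D\ge16(m+L)/\rho^2$.

A union bound over all episodes and rounds gives failure probability at most $6STe^{-L}<1/32$. ∎

## G Proof of Theorem 5.3

Let $u_s=R\,\Pi_V\theta_s/\|\Pi_V\theta_s\|$ if $(\theta_s,V)$ is active, and $u_s=0$ otherwise. Call the draw $(\theta_1,\dots,\theta_S,V)$ *admissible* if $\|\theta_s\|\le1/3$ for all $s$ and
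$$\frac1S\sum_su_su_s^\top\preceq\frac{2R^2}rI.\tag{6}$$
For an admissible draw, define the *planted game* by
$$f_{s,t}(x,x')=\tfrac13\big(F_{\theta_s,V}(x)+\|x'\|\big).$$
By Lemma 5.1, these losses are convex, 1-Lipschitz and zero at the origin, so their values on $\mathbb B$ lie in $[-1,1]$. The unique minimizer in episode $s$ is $(u_s,0)$. Together with (6), this gives all the structural claims of the theorem. In particular, the regret in every round is nonnegative.

**Probability of (6).** For $r=1$, condition (6) always holds. In general, given $V$, the $u_s$ are i.i.d., rotation invariant in $V$, and of norm at most $R$. Their conditional second moment is thus at most $(R^2/r)I$. The empirical second moment deviates from it by at most $R^4/S$ in expected squared Frobenius norm. By Markov's inequality, (6) fails with probability at most $r^2/S\le1/32$.

**Probability of an active episode.** Episode $s$ is active exactly when $\|\Pi_V\theta_s\|^2/\tau^2\ge r/4$. This variable is chi-squared with $r$ degrees of freedom. By the Paley–Zygmund inequality, the probability is at least
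$$\frac9{16}\cdot\frac{r^2}{r^2+2r}\ge\frac3{16}.$$

**Coupling.** Run the player in the reference game and in the planted game with the same seed and noise. Let $\mathcal E$ be the event that (6) holds and that the reference run satisfies the conclusion of Lemma 5.2. Then $\mathbb P(\mathcal E)\ge15/16$, and on $\mathcal E$ the draw is admissible.

On $\mathcal E$, Lemma 5.1 shows that the two losses agree at every reference query. By induction over the rounds, the two runs coincide. Every loss that the player incurs is then nonnegative, while the optimal loss in an active episode is $-\gamma/6$. Consequently,
$$\mathbb E\big[\mathrm{Reg}^{\rm tot}\,\mathbf 1\{\text{admissible}\}\big]\ge\frac{\gamma T}6\sum_s\mathbb P(\mathcal E,\ s\text{ active})\ge\frac{\gamma ST}{48}.$$
Hence some admissible draw has expected regret at least $\gamma ST/48$.

Finally, $r+L=r\kappa$, so $D\le C\kappa\max\{m,r\kappa\}$. This gives
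$$\gamma T\ge c\min\Big\{RT\sqrt{\frac r{\kappa m}},\ \frac{RT}\kappa\Big\},$$
and $RT\sqrt{r/m}=(R^2r)^{1/3}T^{5/6}$. ∎

**Remark G.1.** If feedback is exact, the adversary can supply the noise itself by using the losses $(f_{s,t}+\xi_{s,t})/(1+\sqrt{2L})$. The minimizers are unchanged, and all these losses lie in $[-1,1]$ with probability at least $0.99$. Adding this event to admissibility proves the theorem for exact feedback, with a bound smaller by a factor $O(\sqrt L)$.

## H Minimax rates (proof of Corollary 5.4)

Since $m\le r+\sqrt T$ and $\kappa\le2L$, we have $D\le C\big(r+L(L+\sqrt T)\big)$. For $C_0$ large enough, Theorem 5.3 therefore applies to every $R\le1$ and every $r\le c_0d$, where $c_0\in(0,1)$ is universal and $c_0d\ge\sqrt T$. Also $\bar d=d$ and $d^{2/3}S^{-1/6}\le1$.

**(a)** The upper bound is Theorem 4.5 with $H\le\sqrt r$. For the lower bound, apply Theorem 5.3 with $R=1$. The hypotheses give $r+L\le2m$, so the second term in its minimum is at least $1/\sqrt2$ times the first.

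**(b)** For the upper bound, let $r$ be the number of indices with $\lambda_i^2>i/T$. These indices form an initial segment. The minimum in the definition of $\Phi$ is attained by its first entry for $i\le r$, and by its second for $i>r$. Thus
$$\lambda_i\le\frac{\Phi^{3/2}}{i\,T^{5/4}}\quad(i\le r),\qquad\lambda_i^2\le\frac{\Phi^2}{i\,T^2}\quad(i>r).$$
Since $\sum_{i\le d}1/i\le L$, both $H_r^{2/3}T^{5/6}$ and $T\sigma_{>r}$ are at most $L\Phi$. Theorem 4.5 now gives the upper bound. This argument does not use $\sum_i\lambda_i^2\le1$.

For the lower bound, assume $\Phi>0$, and let $i$ attain the maximum. Take $r=\min\{i,\lfloor c_0d\rfloor\}$ and $R=\lambda_i\sqrt{r/2}\le1$. The game of Theorem 5.3 has $\sigma_1\le\lambda_i$ and $\sigma_{r+1}=0$, so it belongs to the class. Since $r\ge c_0i/2$ and $\kappa\le2L$, its regret per episode is at least $c\,\Phi/L$.

**(c)** The condition $\operatorname{tr}\Sigma^q\le1$ implies $\sigma_i\le i^{-1/(2q)}$. Conversely, for each $r$, the class contains the class of (b) with $\lambda_1=\dots=\lambda_r=r^{-1/(2q)}$ and all other entries zero. By (b), up to powers of $L$, the value $\mathfrak R$ equals
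$$\max_{r\le d}\ \min\Big\{r^{\frac{2q-1}{3q}}T^{5/6},\ r^{\frac{q-1}{2q}}T\Big\}.$$
The additive term in (b) is absorbed because this maximum is at least $T^{5/6}$.

For $q\le1/2$, the maximum is $T^{5/6}$, attained at $r=1$. For $q>1/2$, the first entry increases in $r$ and the second decreases. They meet at $r=T^{q/(1+q)}\le d$, where both equal $T^{1/2+q/(1+q)}$. Rounding $r$ down to an integer loses only a constant factor. ∎
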